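# Instability of truncated logistic regression under deletion of a single observation

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust penalized logistic regression (RPLR) caps the logistic loss in order to limit the influence of each observation. We prove that the cap has the opposite effect when the number of variables is proportional to the sample size $n$. With probability bounded away from zero, a positive fraction of the observations are so influential that deleting any one of them changes the predicted class of a positive fraction of the population. Without truncation, a deletion moves the fit by only $O(n^{-1/2})$. The result concerns the global minimizer in models with Gaussian noise variables. It holds for every truncation location, every positive penalty level and every ratio of sample size to dimension, and it requires no outliers. We also show that a bounded number of added points can move the classifier with high probability, and that the leave-one-out approximation behind generalized approximate cross validation (GACV) fails. Stability is recovered by stopping an iterative fitting algorithm after a fixed number of steps.

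**Key words and phrases:** Classification; cross validation; high-dimensional asymptotics; replica symmetry breaking; sensitivity curve; truncation

## 1. INTRODUCTION

Truncating a convex loss is a standard way to protect a classifier against outliers (Shen et al., 2003; Wu & Liu, 2007). Park & Liu (2011) applied it to the penalized logistic regression (PLR), and called the result the RPLR. Under a truncated loss, each observation contributes a bounded amount to a criterion of order $n$. One therefore expects that no single observation can matter much. The same expectation underlies their tuning method, which approximates each leave-one-out fit by an expansion around the full fit. They left the study of influence functions and sensitivity curves for future work.

In this article, we settle the order of the sensitivity curve when the dimension is proportional to $n$. Deleting one observation moves the RPLR by an amount that does not tend to zero. Its sensitivity curve thus has order $n$, the largest possible for a bounded estimator, while that of the PLR is $O(\sqrt n)$.

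The cause is the concave corner of the loss at the truncation location. It creates substantially different classifiers whose criterion values differ by $O(1)$, so that one observation can decide between them. For smooth bounded losses, existing theory gives a well behaved criterion once there are enough observations per variable. For the truncated loss, no fixed number of observations per variable is enough.

Section 2 introduces the estimators and the model, and Section 3 reviews related work. Section 4 states the main theorems. Their consequences for computation and for tuning are given in Sections 5 and 6. Section 7 discusses their limits. All proofs are in the Appendix.

## 2. PENALIZED LOGISTIC REGRESSION AND ITS TRUNCATION

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $Y\in\{-1,1\}$. Put $l(u)=\log(1+e^{-u})$. For a truncation location $s\in(-\infty,0]$, let $t=l(s)$ and $g_s(u)=\min\{l(u),t\}$. The linear RPLR $\hat w$ is the global minimizer of

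$$F(w)=\sum_{i=1}^n g_s(y_ix_i^Tw)+\frac{n\lambda}{2}\|w\|^2. \tag{1}$$

The PLR $w_0$ is defined in the same way with $l$ in place of $g_s$. A superscript $(i)$ indicates that observation $i$ has been deleted. The penalty coefficient $n\lambda$ is held fixed when observations are deleted or added.

We make the following assumption throughout.

**Assumption.** The predictor is $X=(X',X'')\in\mathbb R^k\times\mathbb R^d$. The pair $(X',Y)$ has an arbitrary fixed law with $E\|X'\|^2<\infty$, and $X''\sim N(0,I_d)$ is independent of it. As $n\to\infty$, $n/d\to\alpha\in(0,\infty)$, and $\lambda$ is fixed or tends to a limit in $(0,\infty)$.

Both estimators are rotation equivariant, so the informative directions need not be coordinates and need not be known. The assumption covers the logistic model with isotropic Gaussian predictors and fixed signal strength, any other link, and any label noise that depends on the informative directions. It also covers Gaussian mixtures with identity covariance. A penalized intercept can be included as a constant coordinate of $X'$. The minimizer of (1) is almost surely unique, as shown in the Appendix.

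We compare two classifiers through the proportion of new cases on which they disagree,

$$\operatorname{dis}(w,w')=\Pr\nolimits_X\{(w^TX)(w'^TX)<0\}.$$

The PLR is our benchmark. Its criterion is $n\lambda$-strongly convex and $|l'|\le1$. Hence

$$\max_i\|w_0-w_0^{(i)}\|\le\frac{\max_i\|x_i\|}{n\lambda}=O_P(n^{-1/2}). \tag{2}$$

## 3. LITERATURE ON STABILITY IN HIGH DIMENSIONS

Bounds such as (2) are the starting point of much of the theory of convex M-estimation with $d$ proportional to $n$. El Karoui et al. (2013) and Sur & Candès (2019) derived limit laws by deleting one observation and one variable. Rahnama Rad & Maleki (2020) showed that one Newton step reproduces the leave-one-out predictions. Bellec (2026) and Lin et al. (2026) treat broad classes of nonsmooth penalties.

For smooth non-convex losses, Mei, Bai & Montanari (2018) gave conditions for a unique local minimizer when $n$ exceeds a multiple of $d\log d$. Montanari & Saeed (2026) studied when the criterion becomes topologically trivial at a fixed ratio $n/d$, with Tukey's loss as an example. Vilucchio et al. (2025) proved the replica symmetric limit formulas under a stability condition. These results identify situations in which non-convexity is harmless.

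Instability of robust estimators has been seen in examples (Hettmansperger & Sheather, 1992), and statistical physics predicts it for non-convex criteria. Bouten (1994) argued that a gap in the distribution of fitted margins makes the replica symmetric solution of a perceptron model unstable. Obuchi & Sakata (2019) linked this kind of instability to the breakdown of approximate cross validation for non-convex penalties. These two non-rigorous analyses are the closest precursors of our results. Rigorous theorems on multiple near-optima of Gaussian fields (Chatterjee, 2014; Ding, Eldan & Zhai, 2015) allow a tolerance in the criterion that grows with the size of the problem. A statement about one observation needs a bounded tolerance. To our knowledge, none has been proved for a truncated loss.

Our proof combines two existing methods. One is the cavity method of deleting observations and variables (Mézard, 1989). The other is the first moment count of critical points, as used by Maillard, Ben Arous & Biroli (2020), Fan, Mei & Montanari (2021) and Asgari, Montanari & Saeed (2025). We show that the two methods would contradict each other if the RPLR were stable.

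## 4. SENSITIVITY OF THE RPLR

Constants below depend only on $s$, $\alpha$, the limit of $\lambda$, the law of $(X',Y)$, and any parameters named in the statement.

### 4.1. Competing Fits and Added Outliers

The first theorem shows that the minimizer typically has a distant competitor whose criterion value is only $O(1)$ larger.

**Theorem 1.** *For every $\varepsilon>0$ there are constants $M,K,C<\infty$ and $c>0$ such that, for all large $n$, the following hold with probability at least $1-\varepsilon$.*

*(a) Some $w'$ satisfies $F(w')\le F(\hat w)+M$ and $\operatorname{dis}(\hat w,w')\ge c$.*

*(b) There is a point $(x_0,y_0)$ with $\|x_0\|\le C$ such that adding $K$ copies of it to the sample gives an RPLR $\tilde w$ with $\operatorname{dis}(\hat w,\tilde w)\ge c$.*

The same contamination moves the PLR by at most $KC/(n\lambda)$. Thus moving the PLR by a fixed amount takes a number of bounded points proportional to $n$, while a bounded number suffices for the RPLR.

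### 4.2. Deleting One Observation

The points in Theorem 1(b) are chosen adversarially. Our main result is that the ordinary observations in the sample have the same effect, one at a time.

**Theorem 2.** *There is $c>0$ such that, for all large $n$, with probability at least $c$ there are at least $cn$ indices $i$ for which*

$$\|\hat w-\hat w^{(i)}\|\ge c\qquad\text{and}\qquad\operatorname{dis}(\hat w,\hat w^{(i)})\ge c.$$

Theorem 2 holds for every finite $s$, whereas (2) holds at $s=-\infty$. Hence any amount of truncation changes the order of the sensitivity curve $n(\hat w-\hat w^{(i)})$.

### 4.3. The Role of the Corner

We outline the argument. Let $u_i=y_ix_i^T\hat w$ be the fitted margin, $\omega_i=y_ix_i^T\hat w^{(i)}$ the leave-one-out margin, and $v_i=-g_s'(u_i)$ the score. Let $\hat\theta$ be the coefficient vector of the noise variables, and define

$$V=\frac{\sqrt d\,\|\hat\theta\|}{\|v\|},\qquad r_i=u_i-Vv_i. \tag{3}$$

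Suppose that all near-minimizers were close together. By deleting two observations, we show that $u_i-\omega_i$ would be asymptotically a common multiple of $v_i$, and that the truncated observations would be those with the smallest $\omega_i$. By deleting a block of variables, we show that the multiple would equal $V$ on average. Both steps use rotation invariance in place of the Hessian, which does not see the corner. Together they suggest that a threshold on $r_i$ separates the truncated observations from the others.

On the other hand, the expected number of critical points with this threshold property is exponentially small. The exponent comes from the boundary term that the jump of $g_s'$ produces in a Gaussian integration by parts.

## 5. COMPUTATIONAL ALGORITHMS

In practice (1) is minimized by solving a sequence of convex problems. Consider the scheme that starts at the PLR $w_0$ and obtains $w_{m+1}$ by refitting the PLR on

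$$S_m=\{i:y_ix_i^Tw_m>s\}.$$

Like the difference convex algorithm of Park & Liu (2011), it is a majorize–minimize algorithm for (1). It drops the truncated terms where their algorithm linearizes the concave part. Let $w_m^{(I)}$ be the $m$th iterate computed without the observations in $I$.

**Theorem 3.** *For every fixed $m$ and every sequence $k_n=o(n)$,*

$$\max_{|I|\le k_n}\|w_m-w_m^{(I)}\|\to0\quad\text{in probability}.$$

*Moreover, there is $c>0$, not depending on $m$, such that $\liminf_n\Pr(\|w_m-\hat w\|\ge c)\ge c$.*

A fixed number of iterations therefore does not reach the global minimizer. It gives a different estimator, which has the stability under deletion that the minimizer lacks.

## 6. TUNING PARAMETER SELECTION

The GACV of Xiang & Wahba (1996), its extension by Park & Liu (2011) and the approximate leave-one-out method all start from a one-step approximation to $\omega_i$. For an untruncated observation it is

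$$\tilde\omega_i=u_i-\frac{h_{ii}v_i}{1-h_{ii}l''(u_i)},\qquad h_{ii}=x_i^T\{\nabla^2F(\hat w)\}^{-1}x_i. \tag{4}$$

For a truncated observation we put $\tilde\omega_i=u_i$. In the convex theory, such criteria are justified by showing that $\tilde\omega_i-\omega_i$ is small for most $i$. For the RPLR, even the sign of $\tilde\omega_i$ can be wrong.

**Theorem 4.** *For every $L>0$ there is $c>0$ such that, for all large $n$, with probability at least $c$ there are at least $cn$ indices $i$ for which*

$$u_i\ge\tilde\omega_i\ge L\qquad\text{and}\qquad\omega_i\le-L.$$

These observations have residuals smaller than $e^{-L}$, and (4) reports that they would still be classified correctly if held out. In fact they would be misclassified by a wide margin. In particular, $n^{-1}\sum_i|g_s(\tilde\omega_i)-g_s(\omega_i)|$ does not tend to zero in probability.

## 7. DISCUSSION

A bounded loss limits the contribution of an observation to the criterion. We have shown that, in high dimensions, this does not make its effect on the minimizer small.

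The results have several limits. The constants come partly from compactness arguments and are not explicit. We expect them to be small when $n/d$ is large or when few margins lie near $s$. The theorems do not say that the RPLR has a larger error rate than the PLR, since competing fits may be equally accurate. Theorem 4 concerns individual predictions, and we have not ruled out cancellation of the errors in an averaged criterion. Finally, the proofs use the rotation invariance of the noise variables and the smoothness of $l$. Other designs, an unpenalized intercept and the truncated hinge loss remain open.

## APPENDIX

**Preliminaries.** Write $a_i=y_ix_i=(z_i,\xi_i)$ and $w=(\beta,\theta)$ according to the split $\mathbb R^k\times\mathbb R^d$. The $\xi_i$ are standard normal and independent of the $z_i$. Let $A$ and $\Xi$ have rows $a_i^T$ and $\xi_i^T$. The constants $c,C>0$ may change from line to line, and "w.h.p." means with probability tending to one. We have $E\|A\|^2\le Cn$ for the operator norm, and w.h.p.

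$$\sum_i\|z_i\|^2\le Cn,\qquad\|A\|\le C\sqrt n. \tag{5}$$

A *state* is a pair $q=(w,S)$ with $S\subset[n]=\{1,\dots,n\}$. Indices in $S$ are *active*. Define

$$F(w,S)=\sum_{i\in S}l(a_i^Tw)+t(n-|S|)+\frac{n\lambda}2\|w\|^2,$$

so that $F(w)=\min_SF(w,S)$. With $\psi=-l'$, attach to each state the quantities

$$u=Aw,\qquad v_i=1_{\{i\in S\}}\psi(u_i),\qquad D_i=v_i(1-v_i),\qquad\sigma=\|\theta\|.$$

The gradient of $F(\cdot,S)$ is $n\lambda w-A^Tv$, and its Hessian is $n\lambda I+A^TDA$ with $D=\operatorname{diag}(D_i)$. The *distance* between two states is $\|w-w'\|+n^{-1/2}\|v-v'\|$. Let

$$\mathcal V(M)=\{q:F(q)\le\min F+M\}.$$

Fix $R$ such that $F(w,S)\le2n$ implies $\|w\|\le R$.

The minimizing state $\hat q$ is almost surely unique. Indeed, if $i\in S\setminus S'$, the gradient of $\min F(\cdot,S)-\min F(\cdot,S')$ with respect to $\xi_i$ is $-v_i\theta$, evaluated at the minimizer for $S$. It vanishes only if $\Xi^Tv=0$ for a nonzero $v$ determined by $S$ and the $z_i$, which is a null event. A continuously differentiable function whose gradient is almost everywhere nonzero has a null zero set. Uniqueness implies that the observations are exchangeable in $\hat q$ and that the law of $\hat\theta$ is rotation invariant. In particular, $a_1^T\hat w$ and $\xi_1^T\hat\theta$ have bounded second moments.

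Call $w,w'$ *$c$-separated* if $\|w\|,\|w'\|\le R$, $\|\theta\|,\|\theta'\|\ge c$, and the lines spanned by $\theta$ and $\theta'$ make an angle of at least $c$. For a new observation $a=(z,\xi)$, the pair $(\xi^T\theta,\xi^T\theta')$ is then a uniformly nondegenerate normal vector independent of $z$. Consequently, for each $L>0$,

$$\Pr\nolimits_a(a^Tw\le-L,\ a^Tw'\ge L)\ge c'(c,L)>0. \tag{6}$$

This also bounds $\operatorname{dis}(w,w')$ from below.

Given $\rho>0$, call a state *$\varepsilon$-critical* if $\|w\|\le R$, $|S|\ge\rho n$ and $\|n\lambda w-A^Tv\|\le\varepsilon n$.

**Lemma 1.** *There are $c,C$, depending also on $\rho$, such that each of the following holds w.h.p.*

*(i) Every $c$-critical state has $\|v\|\ge c\sqrt n$ and $\sigma\ge c$.*

*(ii) For each sufficiently small fixed $\varepsilon$, two $\varepsilon$-critical states whose lines $\mathbb R\theta$, $\mathbb R\theta'$ make an angle of at most $\varepsilon$ are at distance at most $C\sqrt\varepsilon$.*

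*(iii) For each $\eta>0$ and a sufficiently small $\varepsilon=\varepsilon(\eta)$, every $\varepsilon$-critical state has at most $\eta n$ indices with $|u_i-s|\le\varepsilon$.*

*Proof of Lemma 1.* Condition on the $z_i$. On (5), the maps $w\mapsto v/\sqrt n$ and $w\mapsto\nabla F(w,S)/n$ are $C$-Lipschitz for each $S$. Also $\|u\|^2\le Cn$, so at least half of the active margins are at most $C$. This gives $\|v\|\ge c\sqrt n$. We use repeatedly that a standard normal vector in $\mathbb R^p$ falls in a given ball of radius $\varepsilon\sqrt p$ with probability at most $(2\varepsilon)^p$.

(i) Suppose that an $\varepsilon$-critical state has $\sigma\le\varepsilon$. Replace $\theta$ by $0$ and round $\beta$ to an $\varepsilon$-net. The new $v$ does not depend on $\Xi$, has norm at least $c\sqrt n$, and satisfies $\|\Xi^Tv\|\le C\varepsilon n$. The probability that this happens for some $S$ and some net point is at most $2^n(C/\varepsilon)^k(C\varepsilon)^d$. This tends to zero for small $\varepsilon$.

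(ii) Approximate the two coefficient vectors within $C\varepsilon$ by $(\beta,\sigma e)$ and $(\beta',\sigma'e)$, where the unit vector $e$ and the other parameters range over $\varepsilon$-nets, and $\sigma'$ may be negative. Including $S$ and $S'$, there are at most $4^n(C/\varepsilon)^{d+2k+2}$ choices. Let $Q$ be the projection onto $e^\perp$. For each choice, $v$ and $v'$ are functions of $\Xi e$, so they are independent of $\Xi Q$. Criticality requires

$$\|Q\Xi^Tv\|\le C\varepsilon n,\qquad\|Q\Xi^Tv'\|\le C\varepsilon n. \tag{7}$$

If $\|v\|\ge c\sqrt n$ and $v'$ is farther than $\sqrt{\varepsilon n}$ from $\mathbb Rv$, the conditional probability of (7) is at most $(C\varepsilon)^{d-1}(C\sqrt\varepsilon)^{d-1}$. For small $\varepsilon$, the union bound excludes this case w.h.p.

Hence the original states satisfy $\|v'-\kappa v\|\le C\sqrt{\varepsilon n}$ for some $\kappa\in[1/C,C]$. The part of $v$ outside $S'$ and the part of $v'$ outside $S$ therefore have norms at most $C\sqrt{\varepsilon n}$. It follows that the gradient of $F(\cdot,S\cap S')$ has norm at most $Cn\sqrt\varepsilon$ at both $w$ and $w'$. Strong convexity gives $\|w-w'\|\le C\sqrt\varepsilon$. Criticality also gives $\|w'-\kappa w\|\le C\sqrt\varepsilon$. By (i), $|\kappa-1|\le C\sqrt\varepsilon$, and (ii) follows.

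(iii) Round one state in the same way. If the conclusion fails, the rounded state has $\sigma\ge c$ and at least $\eta n/2$ margins within $C\varepsilon/\sqrt\eta$ of $s$. This event depends only on $\Xi e$ and has probability at most $2^n(C\varepsilon/\sqrt\eta)^{\eta n/2}$. The first inequality in (7) contributes a further factor $(C\varepsilon)^{d-1}$. There are at most $2^n(C/\varepsilon)^{d+k+1}$ choices, and the product tends to zero for small $\varepsilon$. ∎

Apply (i) with $\rho=1$ to the PLR. Strong convexity gives $F(w_0,[n])\le n(\log2-c)$ w.h.p. Since $F(w,S)\ge t(n-|S|)$ and $t\ge\log2$, we can fix $\rho>0$ so that w.h.p. all states with $F(q)\le F(w_0,[n])+o(n)$ have $|S|\ge\rho n$. On (5), the bound on the Hessian gives

$$\|\nabla F(w,S)\|^2\le Cn\{F(w,S)-\min F\}. \tag{8}$$

Thus for $M=o(n)$ all states in $\mathcal V(M)$ are w.h.p. $o(1)$-critical. Lemma 1 now yields the following fact.

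**(S)** *For fixed $M$ and $\eta>0$ there is $c>0$ such that, w.h.p., any two states of $\mathcal V(M)$ at distance at least $\eta$ have $c$-separated coefficient vectors.*

For the minimizing state, define $V$ and $r_i$ by (3). Call an ordered pair $(i,j)$ *inverted* if $i$ is active, $j$ is inactive and $r_i\le r_j$.

**Lemma 2.** *There is $\varepsilon>0$ such that w.h.p. at least $\varepsilon^2n^2$ pairs are inverted.*

*Proof of Lemma 2.* **Step 1: reduction to a family of events.** By Lemma 1, $c\le V\le C$ w.h.p. Take $\varepsilon<\rho$ and suppose that fewer than $\varepsilon^2n^2$ pairs are inverted. Let $\zeta$ be the $(\lfloor\varepsilon n\rfloor+1)$th smallest active $r_i$. At most $\varepsilon n$ active indices have $r_i<\zeta$, and at most $\varepsilon n$ inactive indices have $r_i>\zeta$. Active indices have $r_i\ge s-V$, and inactive ones have $r_i\le s$. We may therefore replace $\zeta$ by $\min(\zeta,s)$ and assume $|\zeta|\le C$.

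Round $\hat\beta$, $V$ and $\zeta$ to grids of mesh $1/n$, and call the rounded values $\beta,V,\zeta$. Keep $S$, and replace $\hat\theta$ by the solution $\theta$ of

$$\nabla_\theta F((\beta,\theta),S)=\gamma, \tag{9}$$

where $\gamma\sim N(0,I_d)$ is independent of the data. By strong convexity, $w$ moves by $O(n^{-1/2})$ w.h.p. Hence $u$, $v$ and $r=u-Vv$ move by $O(1)$ in Euclidean norm. Put $\mu_i=z_i^T\beta$. Outside an event of vanishing probability, the new state satisfies

$$c\le\sigma\le C,\qquad\|u-\mu\|^2\le Cn, \tag{10}$$

$$\big|V^2\|v\|^2-\sigma^2d\big|\le C\sqrt n,\qquad\big|v^T(u-\mu)-n\lambda\sigma^2\big|\le C\sqrt n, \tag{11}$$

$$N:=\#\{i\in S:r_i<\zeta-\varepsilon\}+\#\{i\notin S:r_i>\zeta+\varepsilon\}\le3\varepsilon n. \tag{12}$$

The second part of (11) follows by multiplying (9) by $\theta^T$.

Now fix grid values $\beta,V,\zeta$, and fix $z_i$ satisfying the first bound in (5). Let $\mathcal B_S$ be the event that the solution of (9) satisfies (10)–(12). There are polynomially many grid values, so it suffices to show that $\sum_S\Pr(\mathcal B_S)\le e^{-cn}$ uniformly.

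**Step 2: the density of the solution.** Let $\varphi_d$ be the standard normal density on $\mathbb R^d$. For fixed $\Xi$, the left side of (9) is a diffeomorphism in $\theta$ with Jacobian matrix $H=n\lambda I_d+\Xi^TD\Xi$. Hence

$$\Pr(\mathcal B_S)=\int E\big[1_{(10)\text{–}(12)}\det H\ \varphi_d(n\lambda\theta-\Xi^Tv)\big]\,d\theta.$$

By rotation invariance take $\theta=\sigma e_1$, and condition on $u\sim N(\mu,\sigma^2I_n)$. Let $p=d-1$ and let $\Xi'$ consist of the last $p$ columns of $\Xi$. By Fischer's inequality and (10),

$$\det H\le Cn\det(n\lambda I_p+\Xi'^TD\Xi').$$

Also $\varphi_d(n\lambda\theta-\Xi^Tv)\le\varphi_p(\Xi'^Tv)$. Weighting the law of $\Xi'$ by this last factor gives total mass $\{2\pi(1+\|v\|^2)\}^{-p/2}$. Under the normalized weighted law, the columns are independent $N(0,\Sigma)$ with $\Sigma=(I+vv^T)^{-1}\preceq I$.

Expand in principal minors and apply the Cauchy–Binet formula. Under the weighted law, the mean of $\det(n\lambda I_p+\Xi'^TD\Xi')$ is

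$$p!\sum_{j=0}^p\frac{(n\lambda)^{p-j}}{(p-j)!}\,\mathsf e_j\le p!\,\tau^{-p}e^{n\lambda\tau}\prod_i(1+\tau D_i)\qquad\text{for every }\tau>0.$$

Here $\mathsf e_j$ is the $j$th elementary symmetric function of the eigenvalues of $D^{1/2}\Sigma D^{1/2}\preceq D$.

Take $\tau=V-\delta$ for a small constant $\delta>0$, and define

$$\Lambda(\tau)=n\lambda\tau-d\log\tau+\sum_i\log(1+\tau D_i).$$

The sphere of radius $\sigma$ has area $2\pi^{d/2}\sigma^p/\Gamma(d/2)$. By Stirling's formula and (11), this area times $p!(2\pi\|v\|^2)^{-p/2}$ equals $\exp\{-d/2+d\log V+O(\sqrt n)\}$. Therefore

$$\Pr(\mathcal B_S)\le e^{O(\sqrt n)}\int_c^CE_u\Big[1_{(10)\text{–}(12)}\,e^{n\lambda V-d/2}\,e^{\Lambda(V-\delta)-\Lambda(V)}\prod_i(1+VD_i)\Big]d\sigma.$$

For fixed $S$, the map $u\mapsto r=u-Vv$ is a diffeomorphism with Jacobian determinant $\prod_i(1+VD_i)$. By (11),

$$\|u-\mu\|^2-\|r-\mu\|^2=2Vv^T(u-\mu)-V^2\|v\|^2=\sigma^2(2n\lambda V-d)+O(\sqrt n).$$

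Changing variables thus cancels both the product and the factor $e^{n\lambda V-d/2}$. With $r\sim N(\mu,\sigma^2I_n)$, we obtain

$$\Pr(\mathcal B_S)\le e^{O(\sqrt n)}\int_c^CE_r\big[1_{(10)\text{–}(12)}\,e^{\Lambda(V-\delta)-\Lambda(V)}\big]d\sigma. \tag{13}$$

**Step 3: the boundary term.** Define $\chi$ by $\chi(x-V\psi(x))=\psi(x)$. For active $i$ we have $\chi(r_i)=v_i$ and $\chi'(r_i)=-D_i/(1+VD_i)$. By (11),

$$v^T(r-\mu)/\sigma^2=n\lambda-d/V+O(\sqrt n).$$

Consequently

$$\Lambda'(V)=\sum_{i\in S}J_i+O(\sqrt n),\qquad J_i=\chi(r_i)\frac{r_i-\mu_i}{\sigma^2}-\chi'(r_i).$$

Since $\Lambda''\le Cn$ on $[V-\delta,V]$, the exponent in (13) is at most $-\delta\sum_{i\in S}J_i+C\delta^2n+O(\sqrt n)$.

Bound the indicator by $\varepsilon^{N-3\varepsilon n}$ and sum over $S$. The sum factorizes over the observations. Since $|J_i|\le C(1+|r_i-\mu_i|)$, the $i$th factor satisfies

$$E\big[e^{-\delta J_i}\varepsilon^{1\{r_i<\zeta-\varepsilon\}}+\varepsilon^{1\{r_i>\zeta+\varepsilon\}}\big]\le1-\delta E\big[J_i1_{\{r_i>\zeta\}}\big]+C\delta^2+C\varepsilon.$$

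Integration by parts gives

$$E\big[J_i1_{\{r_i>\zeta\}}\big]=\frac{\chi(\zeta)}{\sigma}\,\varphi_1\Big(\frac{\zeta-\mu_i}\sigma\Big).$$

These numbers are positive. Their average is at least a constant $c_1>0$, because $\|\mu\|^2\le Cn$. Hence

$$\sum_S\Pr(\mathcal B_S)\le\exp\big[n\{-c_1\delta+C\delta^2+C\varepsilon+3\varepsilon\log(1/\varepsilon)\}+O(\sqrt n)\big].$$

Choosing $\delta$ and then $\varepsilon$ small completes the proof. ∎

Let $T_n$ be the largest integer $j\ge1$ for which $\mathcal V(j)$ has diameter at most $1/j$. Put $T_n=0$ if there is none.

**Lemma 3.** *For every $\varepsilon>0$ there is $j$ such that $\limsup\Pr(T_n\ge j)<\varepsilon$. The same $j$ serves all sequences $(n,d,\lambda)$ with the given limits.*

*Proof of Lemma 3.* Otherwise a diagonal choice gives a sequence along which $T_n$ converges in law on $\{0,1,\dots,\infty\}$, with mass $p_0>0$ at infinity. Choose $j_n\to\infty$ so slowly that $j_n=o(n)$ and the event $G=\{T_n\ge j_n\}$ has probability tending to $p_0$. Then

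$$\lim_{j\to\infty}\limsup_n\Pr(j\le T_n<j_n)=0. \tag{14}$$

The event $G$ is invariant under permutations of the observations and rotations of the noise variables. A quantity is called $o_P(1)$ on $G$ if its product with $1_G$ tends to zero in probability.

**Step 1: deletions do not affect $G$.** We delete a fixed finite set of observations by requiring them to be inactive. We delete a fixed finite set of noise variables by requiring their coefficients to vanish. In either case, call the permitted states *restricted*. For a restricted state, $F$ and $v$ do not depend on the deleted data. Every state has a *reduction*, obtained by imposing the restriction.

Let $q\in\mathcal V(j)$, with $j$ fixed, be a random state for which the law of $\theta$ is rotation invariant. Reduction moves $q$ by $o_P(1)$ and raises $F$ by $O_P(1)$. For observations this is immediate. For variables it follows from (8) and the Hessian bound, since the deleted coefficients are $O_P(d^{-1/2})$.

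Let $q^-$ be the restricted minimizer, and let $\mathcal V^-$ be the set of restricted states with $F(q)\le F(q^-)+j_n/2$. Let $G^-$ be the event that $\mathcal V^-$ has diameter at most $1/j_n$. These objects are independent of the deleted data. We claim that

$$\Pr(G\,\triangle\,G^-)\to0. \tag{15}$$

Reducing $\hat q$ shows that $F(q^-)\le\min F+O_P(1)$. So $\mathcal V^-\subset\mathcal V(j_n)$ w.h.p., and $\Pr(G\setminus G^-)\to0$.

Conversely, if $T_n<j$, some state of $\mathcal V(j)$ is farther than $1/(2j)$ from $\hat q$. To select it with a rotation invariant law, rotate the noise variables uniformly at random, select measurably, and rotate back. Its reduction and that of $\hat q$ both lie in $\mathcal V^-$ w.h.p. Hence $\Pr(G^-,T_n<j)\to0$. Together with (14), this proves (15). It also follows that $q^-$ is within $o_P(1)$ of $\hat q$ on $G$.

**Step 2: deleting $K$ variables.** Let $Z$ consist of the first $K$ columns of $\Xi$. Write a state as $(q,b)$, where $q$ is its reduction and $b=\sqrt d(\theta_1,\dots,\theta_K)$. Let $v^-,D^-,\sigma^-$ belong to $q^-$, and put $h=Z^Tv^-/\sqrt d$. For $x\in\mathbb R^K$, define

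$$\Phi(q,b;x)=F(q)-\frac{b^TZ^T\{v(q)-v^-\}}{\sqrt d}+\frac{n\lambda+\operatorname{tr}D^-}{2d}\|b\|^2-b^Tx.$$

Fix $L$. On $G^-$, Taylor expansion gives

$$F(q,b)=\Phi(q,b;h)+o_P(1)\quad\text{uniformly over }q\in\mathcal V^-,\ \|b\|\le L. \tag{16}$$

To verify this, note that the cubic remainder is $O_P(nd^{-3/2})$. In the quadratic term, $D(q)$ may be replaced by $D^-$ by the Cauchy–Schwarz inequality, since $\sum_i\{D_i(q)-D_i^-\}^2\le n/j_n^2$. Finally, $d^{-1}\{Z^TD^-Z-(\operatorname{tr}D^-)I_K\}=o_P(1)$ by independence.

Let $\Psi(x)$ be the minimum of $\Phi(q,b;x)$ over the set in (16). Condition on all data except $Z$. On $G^-$, $\Psi(x)$ is a $CL/j_n$-Lipschitz function of $Z$, so its variance tends to zero by the Gaussian Poincaré inequality. Its mean depends on $x$ only through $\|x\|$, and $\Psi$ is $L$-Lipschitz in $x$. A finite net therefore gives

$$\sup\{|\Psi(x)-\Psi(x')|:\|x\|=\|x'\|\le L\}=o_P(1)\quad\text{on }G^-.$$

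Let $\hat b$ belong to $\hat q$. If $\|\hat b\|,\|h\|\le L$, then $\hat q$ attains $\Psi(h)$ up to $o_P(1)$. It is also a candidate in the definition of $\Psi(x')$ for $x'=\|h\|\hat b/\|\hat b\|$. Since $\hat b$ and $h$ are tight and $L$ is arbitrary,

$$\|\hat b\|\|h\|-\hat b^Th=o_P(1)\quad\text{on }G. \tag{17}$$

For the rest of this proof, $u,v,\sigma$ refer to $\hat q$. Put $B=\hat b/\sigma$ and $U=Z^Tv^-/\|v^-\|$. The vector $U$ is standard normal, and $B$ consists of $K$ coordinates of a uniform point on the sphere of radius $\sqrt d$. Both squared norms have mean $K$ and variance at most $2K$. Thus both norms are within $\sqrt2$ of $\sqrt K$ in $L^2$. By (17), Lemma 1(i) and uniform integrability,

$$\limsup E\,1_G\|B-U\|^2\le8.$$

Let $\mathbf 1$ be the vector of $n$ ones. Symmetry in rows and columns, the identity $E\|Z^T\mathbf 1\|^2=nK$, and (15) give

$$\begin{aligned}E\,1_G\,\xi_1^T\hat\theta&=\frac{\sqrt d}{nK}E\big[1_G\,\sigma\,\mathbf 1^TZB\big]\\&=\frac{\sqrt d}{nK}E\big[1_{G^-}\sigma^-\mathbf 1^TZU\big]+O(K^{-1/2})+o(1)\\&=E\Big[1_{G^-}\frac{\sqrt d\,\sigma^-\,\mathbf 1^Tv^-}{n\|v^-\|}\Big]+O(K^{-1/2})+o(1).\end{aligned}$$

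The last integrand is bounded. By Step 1 and exchangeability, its mean is $E\,1_GVv_1+o(1)$. Letting $K\to\infty$ shows that $E\,1_G(\xi_1^T\hat\theta-Vv_1)\to0$.

Put $\Delta_i=u_i-\omega_i$, and apply Step 1 with observation 1 deleted. It gives $E\,1_G\,\xi_1^T\hat\theta^{(1)}\to0$ and $E\,1_G\,z_1^T(\hat\beta-\hat\beta^{(1)})\to0$. Therefore

$$E\,1_G(\Delta_i-Vv_i)\to0\quad\text{for each }i. \tag{18}$$

These variables are bounded in $L^2$, since $E(Vv_i)^2=(d/n)E\sigma^2$.

**Step 3: deleting two observations.** Now let the restriction delete observations 1 and 2, and let $\Xi_{12}$ consist of the first two rows of $\Xi$. For a fixed orthogonal $2\times2$ matrix $O$ and $x\in\mathbb R^2$, define

$$\Psi_O(x)=\min_{q\in\mathcal V^-}\Big[F(q)-2t+\sum_{i=1}^2g_s\big(x_i+\{O\,\Xi_{12}(\theta-\theta^-)\}_i\big)\Big].$$

On $G^-$ this is $\sqrt2/j_n$-Lipschitz in $\Xi_{12}$ and $\sqrt2$-Lipschitz in $x$. Its conditional mean does not depend on $O$. As in Step 2, $\Psi_O-\Psi_I=o_P(1)$ on $G$, uniformly on bounded sets.

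Evaluate at the tight vector $x=(a_1^Tw^-,a_2^Tw^-)$. On $G$, the terms $z_i^T(\beta-\beta^-)$ are uniformly $o_P(1)$ over $\mathcal V^-$, so $\Psi_I(x)=\min F+o_P(1)$. Moreover $x_i=\omega_i+o_P(1)$, because $\hat w^{(i)}-w^-$ is independent of $a_i$ and is $o_P(1)$ on $G$. Using the reduction of $\hat q$ as a candidate in $\Psi_O(x)$, we obtain on $G$

$$\sum_{i=1}^2g_s(\omega_i+\Delta_i)\le\sum_{i=1}^2g_s\big(\omega_i+\{O(\Delta_1,\Delta_2)^T\}_i\big)+o_P(1). \tag{19}$$

**Step 4: the contradiction.** Pass to a subsequence along which

$$\big(1_G,\ V,\ (\omega_i,\Delta_i,1_{\{i\text{ active}\}})_{i\ge1}\big)$$

converges in law, and keep the same notation for the limit. In the limit, $g_s(u_i)=l(u_i)$ and $v_i=\psi(u_i)>0$ for active $i$, while $g_s(u_i)=t$ and $v_i=0$ for inactive $i$. The expectations in (18) equal zero.

On $G$, inequality (19) holds without error for all pairs of indices and, by continuity, for all $O$. The $\omega_i$ are also almost surely distinct on $G$. Indeed, $x_1-x_2$ in Step 3 is conditionally normal with variance $2(\sigma^-)^2$, which is bounded below w.h.p.

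By Lemma 2 and exchangeability, the probability that none of $(1,2),\dots,(2m-1,2m)$ is inverted is at most $(1-c)^m+o(1)$. Being inverted is a closed condition. Hence the limit almost surely contains an inverted pair.

Work on $G$ in the limit. Suppose that $i$ is active and $j$ is inactive, and let $\varrho=(\Delta_i^2+\Delta_j^2)^{1/2}$. Rotating $(\Delta_i,\Delta_j)$ to $(\varrho,0)$ and to $(0,\varrho)$ in (19) gives

$$l(\omega_i+\Delta_i)\le\min\{l(\omega_i+\varrho),\,l(\omega_j+\varrho)\}.$$

Since $l$ is strictly decreasing, $\Delta_j=0$ and $\omega_i>\omega_j$. If instead both indices are active, $(\Delta_i,\Delta_j)$ minimizes $l(\omega_i+\cdot)+l(\omega_j+\cdot)$ on its circle. Differentiating along the circle gives $v_i\Delta_j=v_j\Delta_i$.

Thus there is a random number $W$ with $\Delta_i=Wv_i$ for all $i$. For an inverted pair $(i,j)$,

$$\omega_i+(W-V)v_i=r_i\le r_j=\omega_j<\omega_i,$$

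so $W<V$. Each variable $1_G(\Delta_i-Vv_i)=1_G(W-V)v_i$ is therefore nonpositive with mean zero. It follows that almost surely on $G$ no index is active. This contradicts the existence of an inverted pair, because $\Pr(G)=p_0>0$. ∎

*Proof of Theorem 1.* By Lemma 3 and (S), there are $M$ and $c$ such that, with probability at least $1-\varepsilon/2$ for large $n$,

$$\text{some }w'\text{ with }F(w')\le F(\hat w)+M\text{ is }c\text{-separated from }\hat w. \tag{20}$$

Part (a) follows from (6).

For (b), choose $\xi$ in the span of $\hat\theta$ and $\theta'$ with $\xi^T\hat\theta=s-1$ and $\xi^T\theta'=1$. Separation gives $\|\xi\|\le C$. Take $x_0=(0,\xi)$, $y_0=1$ and $K>M/\{t-l(1)\}$. Each added point costs $t$ throughout the ball $\|w-\hat w\|\le1/C$, and it costs $l(1)$ at $w'$. So $\tilde w$ lies outside this ball. Since $F(\tilde w)\le F(\hat w)+Kt$, (S) and (6) apply to $\hat w$ and $\tilde w$. ∎

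**Lemma 4.** *Let $\hat w^*$ be the RPLR after $\xi_1$ is replaced by an independent copy. There is $c>0$ such that $\Pr(\|\hat w-\hat w^*\|\ge c)\ge c$ for all large $n$.*

*Proof of Lemma 4.* Otherwise $\|\hat w-\hat w^*\|\to0$ in probability along some sequence. Fix $K$, and let $w^\circ$ be the fit after $\xi_1,\dots,\xi_K$ are all replaced. Replacing them one at a time shows that $\|\hat w-w^\circ\|\le\eta_n$ w.h.p., for some $\eta_n\to0$.

Let $F^-$ be (1) without its first $K$ terms. Apply (20) to $F^-$. With probability at least $1/2$, there are two $c$-separated points at which $F^-\le\min F^-+M$. By the uniformity in Lemma 3, $M$ and $c$ do not depend on $K$. Call this event $\mathcal E$. On $\mathcal E$, at least one of the two points, say $w'$, is such that the component of $\theta'$ orthogonal to $\theta^\circ$ has length at least a constant $c'>0$. Let $e$ be the unit vector along this component, and put $e=0$ off $\mathcal E$. These objects are independent of $\xi_1,\dots,\xi_K$.

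Shift each of $\xi_1,\dots,\xi_K$ by $Le$, and call the resulting criterion $\tilde F$. The likelihood ratio of this shift has second moment at most $\exp(KL^2)$. Hence the minimizer of $\tilde F$ is also within $\eta_n$ of $w^\circ$ w.h.p. On that ball $|F-\tilde F|\le KL\eta_n$, because $e\perp\theta^\circ$. Thus $\min F=\min\tilde F+o_P(1)$.

We have $\min F\ge\min F^-+\sum_{i\le K}g_s(u_i)$ and $\min\tilde F\le\tilde F(w')$. Therefore, on $\mathcal E$,

$$\sum_{i\le K}g_s(u_i)\le M+\sum_{i\le K}l(a_i^Tw'+Lc')+o_P(1). \tag{21}$$

On (5), at least half of all fitted margins are at most $C$. By exchangeability, we can choose $K$ so that the left side exceeds $M+2$ with probability at least $7/8$. The variables $a_i^Tw'$ are tight. So we can then choose $L$ such that the probability that $\mathcal E$ occurs and the sum on the right exceeds 1 is at most $1/8$. Now (21) contradicts $\Pr(\mathcal E)\ge1/2$. ∎

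*Proof of Theorem 2.* The pairs $(\hat w,\hat w^{(1)})$ and $(\hat w^*,\hat w^{(1)})$ have the same law. Lemma 4 and the triangle inequality give $\Pr(\|\hat w-\hat w^{(1)}\|\ge c/2)\ge c/2$. Since $F(\hat w^{(1)})\le F(\hat w)+t$, (S) and (6) show that index 1 has both stated properties with probability at least some $c'>0$. By exchangeability, the proportion of such indices has mean at least $c'$. It is therefore at least $c'/2$ with probability at least $c'/2$. ∎

*Proof of Theorem 3.* Put $S_{-1}=[n]$. The values $F(w_m,S_{m-1})$ do not increase with $m$, so the states $(w_m,S_{m-1})$ are $0$-critical w.h.p. On (5), strong convexity gives

$$\|w_{m+1}-w_{m+1}^{(I)}\|\le C\big(|S_m\triangle S_m^{(I)}|/n\big)^{1/2}\qquad(m\ge-1).$$

For $m\ge0$ and every $\varepsilon>0$,

$$|S_m\triangle S_m^{(I)}|\le|I|+\#\{i:|a_i^Tw_m-s|\le\varepsilon\}+Cn\varepsilon^{-2}\|w_m-w_m^{(I)}\|^2.$$

The first claim follows by induction from Lemma 1(iii).

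In particular, replacing $\xi_1$ moves $w_m$ by $o_P(1)$. Lemma 4 and the triangle inequality then give $\Pr(\|w_m-\hat w\|\ge c/3)\ge c/2-o(1)$, with the constant $c$ of that lemma. ∎

*Proof of Theorem 4.* We first show that for every $M>0$, however small, (20) holds with probability at least $c$ for some $c=c(M)>0$. If not, then by (S) there is a sequence along which the diameter of $\{w:F(w)\le\min F+M\}$ tends to zero in probability.

Put $\xi(\phi)=\xi_1\cos\phi+\xi_1^*\sin\phi$, where $\xi_1^*$ is the independent copy in Lemma 4. Fix $N$ and let $\phi_j=j\pi/(2N)$. Let $F_j$ be (1) with $\xi(\phi_j)$ in place of $\xi_1$, and let $\hat w_j$ minimize it. Each $F_j$ has the law of $F$, and $\xi(\phi_j+\pi/2)$ is independent of $F_j$. Since $g_s$ is 1-Lipschitz and $\xi_1^T\hat\theta$ is bounded in $L^2$,

$$E\{F_{j\pm1}(\hat w_j)-F_j(\hat w_j)\}^2\le C/N^2.$$

Outside an event of probability at most $C/(NM^2)$, all these differences are at most $M/2$ in absolute value. In that case $F_j(\hat w_{j+1})\le\min F_j+M$ for every $j<N$, and so $\|\hat w_0-\hat w_N\|=o_P(1)$. Here $\hat w_0=\hat w$ and $\hat w_N=\hat w^*$. Taking $N$ large contradicts Lemma 4.

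Now let $L_1=L+2/(\alpha\lambda)$, with $\lambda$ at its limit. Let $M=l(L_1)/2$, and choose $L_2$ with $l(L_2)\le M$. Apply the preceding result to the criterion $F^-$ without observation 1, obtaining a competitor $w'$ of $\hat w^{(1)}$. By (6), with probability bounded below we have both $\omega_1\le-L$ and $a_1^Tw'\ge L_2$. On this event

$$\min F^-+g_s(u_1)\le F(\hat w)\le F(w')\le\min F^-+2M.$$

So $g_s(u_1)\le l(L_1)<t$, which gives $u_1\ge L_1$. By the Sherman–Morrison formula,

$$0\le u_1-\tilde\omega_1\le\frac{\|a_1\|^2}{n\lambda}=\frac1{\alpha\lambda}+o_P(1).$$

Hence index 1 has the stated properties with probability bounded below. Exchangeability completes the proof as in Theorem 2. ∎
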